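# A SHORT PROOF OF CRAVEN'S PONTRYAGIN PRINCIPLE FOR SYSTEMS WITH SURJECTIVE LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Craven's Pontryagin principle for a system $Dx=M(x,u)$ is given a short proof, assuming that the linearized state operator is surjective. The multiplier is read off from the linearized equation, and the Hamiltonian is minimized without a separation theorem or Lebesgue points. The problem is either convex in the control, or is posed on a compact domain and satisfies Craven's Lipschitz estimates at a global minimum. As in the original argument, the pointwise principle needs a density for the multiplier. This density is shown to exist whenever $D$ has a weak form. Examples show which readings of the printed hypotheses must be excluded.

## 1. Introduction

Consider, on a closed set $E\subset\mathbf R^r$, the control problem:

$$\mathrm{MIN}_{x,u}\ F(x,u):=\int_E f(x(z),u(z),z)\,dz\quad\text{subject to}\quad Dx=M(x,u),\ u\in\Gamma. \tag{ACP}$$

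Here $D$ is linear, $M(x,u)(z):=m(x(z),u(z),z)$, and $u\in\Gamma$ means that $u(z)\in\Gamma(z)$ almost everywhere. The boundary conditions are made homogeneous by a translation, and are built into the state space $X$. The classical case is $E=[0,T]$ with $D=d/dt$. In terms of the Hamiltonian

$$h(x,u,z,\lambda):=f(x,u,z)+\lambda m(x,u,z),$$

Pontryagin's principle at a minimum $(\bar x,\bar u)$ asks for an integrable *costate* $\lambda(\cdot)$ such that

$$D^*\lambda=h_x(\bar x(\cdot),\bar u(\cdot),\cdot,\lambda(\cdot)), \tag{ADE}$$

$$\bar u(z)\ \text{minimizes}\ h(\bar x(z),\cdot,z,\lambda(z))\ \text{over}\ \Gamma(z),\ \text{for almost all } z. \tag{P}$$

Equation (ADE) means that $\int_E\lambda\,D\xi\,dz=\int_E h_x\,\xi\,dz$ for every $\xi\in X$, so it includes the costate boundary conditions.

The main result of Craven (2008, Theorem 1) gives (ADE) and (P) for problems convex in the control. His Theorem 4 replaces convexity by Lipschitz estimates. Both proofs begin with the Karush-Kuhn-Tucker (KKT) theorem in function spaces. They end by contradicting a *quasimin* along a curve of controls, constructed at a point of density and approximate continuity.

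None of these tools is needed. In Section 2 the multiplier is defined by a formula, and the same formula gives the minimum of the integrated Hamiltonian. The only theorem of functional analysis used for this is the open mapping theorem. In Section 5 the nonconvex case follows by cutting one change of control into $N$ pieces and adding. Sections 3 and 4 are supplements: they prove the existence of a density, which the original only indicates, and treat the half-line. The hypotheses as printed need some correction, explained after Theorem 1. The lemmas are all proved in Section 6.

Several ingredients are borrowed. The iteration in Lemma 1 is that of Lyusternik (1934) and Graves (1950). The smooth-convex principle of Ioffe and Tihomirov (1979), a close relative of Theorem 1, combines it with a separation argument. Lemma 2 uses dense sequences of selections (Castaing, 1967), built by a least-parameter device as in McShane and Warfield (1967). The cost increment in Section 5 goes back to Rozonoer (1959), and its estimate is essentially the computation in Craven's Lemma 3. For elliptic equations, see Bonnans and Casas (1991), and the brief proof by Wachsmuth (2024) for Poisson's equation, which ends with Lebesgue's differentiation theorem. The cutting argument used here in place of that theorem is the familiar one showing that $L^p$ has zero dual for $p<1$ (Day, 1940). Giner (1995) has a related passage from local to global minima.

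## 2. Approach via the linearized equation

All functions have finite-dimensional values, and $f$ and $m$ are measurable in $z$ and continuous in $(x,u)$. A derivative written without arguments is taken at $(\bar x,\bar u)$. The hypotheses, lettered as in Craven (2008), are:

(a) controls lie in $L^\infty(E)$, and states lie in a space $X\subset L^\infty(E)$, complete in the norm $\|x\|:=\|x\|_\infty+\|Dx\|_\infty$;

(b) $F$ and $M$ are Fréchet differentiable on $X\times L^\infty$, and $M_x(\cdot,\cdot)$ is continuous at $(\bar x,\bar u)$; there $F_x\xi=\int_E f_x\xi\,dz$ and $M_x\xi=m_x\xi$, with $f_x\in L^1$ and $m_x\in L^\infty$;

(c) $D:X\to L^\infty$ is linear, hence continuous by (a);

(d) $(\bar x,\bar u)$ is a local minimum of (ACP);

(e) the linearized state operator $L:=D-M_x$ maps $X$ onto $L^\infty$;

(f) $\Gamma$ consists of all controls with $u(z)\in\Gamma(z):=\{w:g(w,z)\le0\}$ almost everywhere, where $g$ is continuous.

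By the open mapping theorem, $L$ has a right inverse $S$, not necessarily linear, with $\|Sy\|\le c\|y\|_\infty$ for some constant $c>0$.

**Lemma 1: Linearized inequality.** *Assume (a)–(e). If $\bar u+tw\in\Gamma$ for $0\le t\le1$, and $\xi\in X$ satisfies $L\xi=M_uw$, then $F_x\xi+F_uw\ge0$.*

**Lemma 2: Pointwise minimum.** *Assume (f). Let $k(w,z)$ be continuous in $w$ and measurable in $z$. If $\int_E k(v(z),z)\,dz$ is finite for all $v\in\Gamma$ and is least at $v=\bar u$, then $\bar u(z)$ minimizes $k(\cdot,z)$ over $\Gamma(z)$ for almost all $z$.*

Lemma 1, applied with $w=0$ to $\pm\xi$, shows that $F_x$ vanishes on the kernel of $L$. Therefore

$$\Lambda(L\xi):=F_x\xi\qquad(\xi\in X) \tag{1}$$

defines a linear functional $\Lambda$ on $L^\infty$, the *multiplier*. It is continuous, since $|\Lambda y|=|F_xSy|\le c\|F_x\|\,\|y\|_\infty$. Set

$$H(x,u):=F(x,u)+\Lambda M(x,u),\qquad \Delta(v):=H(\bar x,v)-H(\bar x,\bar u).$$

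Now let $\Gamma$ and $F(\bar x,\cdot)$ be convex, and let $M(\bar x,\cdot)$ be affine, so that $\Delta$ is convex. Given $v\in\Gamma$, apply Lemma 1 with $w=v-\bar u$ and $\xi=SM_uw$. By (1),

$$\Delta(v)\ \ge\ F_uw+\Lambda M_uw\ =\ F_uw+F_x\xi\ \ge\ 0. \tag{2}$$

Call $\lambda\in L^1$ a *density* of $\Lambda$ if $\Lambda y=\int_E\lambda y\,dz$ for all $y\in L^\infty$. Equation (ADE) says exactly that $\int_E\lambda\,L\xi\,dz=F_x\xi$ on $X$. By (1) and (e), an integrable $\lambda$ thus solves (ADE) if and only if it is a density of $\Lambda$. In that case $H$ is the integral of $h$, and Lemma 2, with $k(w,z):=h(\bar x(z),w,z,\lambda(z))$, turns (2) into (P). This establishes:

**Theorem 1.** *Assume (a)–(f), with $E$ compact or not. Let $\Gamma$ and $F(\bar x,\cdot)$ be convex, and let $M(\bar x,\cdot)$ be affine. Then $\bar u$ minimizes $H(\bar x,\cdot)$ over $\Gamma$. If $\Lambda$ has a density $\lambda$, then (ADE), with its boundary conditions, and Pontryagin's principle (P) hold.*

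Section 3 shows that the density always exists when $D$ has a weak form, as do $d/dt$, $d^2/dt^2$ and the Laplacian with their usual boundary conditions.

Three points differ from the wording of Craven's Theorem 1. In each case his argument relies on the version used here, and the literal statement is false. In the following examples $E=[0,1]$, $X=L^\infty$, and $(\bar x,\bar u)=(0,0)$ is a global minimum.

*The constraint qualification.* The printed (e) names $M_x$, whereas the derivative of the constraint is $D-M_x$. Take $D=I$, $m=x+x^2+u$, $f=x$ and $\Gamma(z)=[0,1]$. Only $(0,0)$ is feasible, and $M_x=I$ is surjective, but (ADE) reads $\lambda=1+\lambda$.

*Convexity of $\Gamma$.* This is assumed in Craven's derivation, but omitted from his statement. Take $D=2I$, $m=x+u$, $f=(x-\frac13)^2$ and $\Gamma(z)=\{0,1\}$. Then $\lambda=-\frac23$, so $h$ is least at $1$, and (P) fails.

*The density.* Craven obtains it by solving (ADE), which is not possible for every $D$. Let $\ell$ be a norm-one extension to $L^\infty$ of evaluation at $0$ on $C[0,1]$. It is positive and has no density. Take $Dx=3x-\ell(x)$, $m=x+u$, $f=x$ and $\Gamma(z)=[0,1]$. Then $L^{-1}y=\frac12(y+\ell(y))$, and $\Lambda y=\frac12(\int_E y\,dz+\ell(y))$ has no density.

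Completeness in (a) and continuity in (b) are the usual requirements of the KKT theorem that Craven invokes. For compact $E$, all of (b) holds when $f$ and $m$ are $C^1$. The Remark in Section 6 shows that differentiability of $M$ everywhere in the uniform norm already implies the continuity.

## 3. Density and boundary conditions

Say that $D$ has a *weak form* if there is a family of pairs $(\phi,\psi)$ of integrable functions such that, for $x,y\in L^\infty$,

$$x\in X\ \text{and}\ Dx=y\quad\Longleftrightarrow\quad\int_E\phi y\,dz=\int_E\psi x\,dz\ \text{ for all these pairs}. \tag{3}$$

**Lemma 3: Existence of a density.** *Assume (a)–(e). If $D$ has a weak form, then $\Lambda$ has a density.*

Let $E$ be compact, and let $D$ be a closed operator in $L^2(E)$, restricted to those $x$ for which $x$ and $Dx$ are bounded. Then (3) holds: the pairs come from the orthogonal complement of the $L^2$ graph, and $L^2\subset L^1$. This covers $d/dt$ and $d^2/dt^2$ with initial or two-point conditions. It also covers the Laplacian on a smooth bounded region, with Dirichlet, Neumann or mixed conditions.

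For example, let $D=d/dt$ on $[0,T]$, with $x(0)=0$. Testing (ADE) with $\xi$ supported in $(0,T)$ gives $-\dot\lambda=h_x$. For general $\xi\in X$, integration by parts leaves $\lambda(T)\xi(T)=0$, so $\lambda(T)=0$. For the Dirichlet Laplacian, (ADE) is the transposed form of $\nabla^2\lambda=h_x$ with $\lambda=0$ on $\partial E$.

## 4. Unbounded domain

Lemma 3 does not require compactness. Hence, with (e) as stated above, the conclusion of Craven's Theorem 3 follows without truncating the domain or assuming a strict minimum. On the half-line, (e) is a stability condition: bounded inputs to the linearized equation must give bounded states.

**Theorem 2.** *Let $E=[0,\infty)$, $D=d/dt$ and $X=\{x\in W^{1,\infty}:x(0)=0\}$, and assume (a)–(f). Then there is an integrable costate with $-\dot\lambda=h_x$ and $\lambda(t)\to0$ as $t\to\infty$. Under the convexity and affinity hypotheses of Theorem 1, it satisfies (P).*

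*Proof.* The pairs $(\phi,-\dot\phi)$, with $\phi$ smooth on $[0,\infty)$ and zero for large $t$, give a weak form. By Lemma 3, (ADE) has a solution $\lambda\in L^1$, and then $-\dot\lambda=f_x+\lambda m_x\in L^1$. So $\lambda$ has a limit at infinity, which is zero because $\lambda$ is integrable. The last assertion follows from Theorem 1. □

## 5. Compact domain without convexity

Definition (1) used no convexity, so $\Lambda$, $H$ and $\Delta$ remain available. Assume that each $u\in\Gamma$ has a state $x\in X$, with $Dx=M(x,u)$, such that

(k) $\|x-\bar x\|_\infty\le C\|u-\bar u\|_\delta$;

(l) $|[H_x(\tilde x,u)-H_x(\bar x,\bar u)]\xi|\le C(\|x-\bar x\|_\infty+\|u-\bar u\|_\delta)\,\|\xi\|_\infty$ for all $\xi\in X$ and all $\tilde x$ on the segment $[\bar x,x]$.

Here $C$ and $\delta\in(1,2)$ are fixed, and $\|\cdot\|_\delta$ is the $L^\delta$ norm. These are the estimates of Craven's Theorem 4, whose kernel hypothesis (j) serves only to supply (k).

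**Theorem 3.** *Let $E$ be compact, and assume (a)–(f), (k) and (l), with $(\bar x,\bar u)$ a global minimum. Then $\bar u$ minimizes $H(\bar x,\cdot)$ over $\Gamma$. If $\Lambda$ has a density, in particular if $D$ has a weak form, then (ADE) and (P) hold.*

*Proof.* On feasible pairs $F=H-\Lambda Dx$, and (1) says that $\Lambda D=H_x(\bar x,\bar u)$. So, for $u\in\Gamma$ with its state $x$,

$$\begin{aligned}0\le F(x,u)-F(\bar x,\bar u)&=\Delta(u)+H(x,u)-H(\bar x,u)-H_x(\bar x,\bar u)(x-\bar x)\\ &\le\Delta(u)+C_1\|u-\bar u\|_\delta^2,\end{aligned}$$

by the mean value theorem, (k) and (l), with $C_1:=C^2(C+1)$.

Fix $v\in\Gamma$, and cut $E$ by parallel hyperplanes into $N$ pieces of equal measure. Let $u_i$ equal $v$ on the $i$-th piece and $\bar u$ elsewhere. Then $u_i\in\Gamma$ by (f). At each point, the change in $f$ or $m$ on replacing $\bar u$ by $v$ is the sum of the changes on replacing $\bar u$ by the $u_i$. Since $\Lambda$ is linear,

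$$\Delta(v)=\sum_{i=1}^N\Delta(u_i)\ \ge\ -C_1\|v-\bar u\|_\infty^2\,N\,(|E|/N)^{2/\delta}.$$

The right side tends to $0$ as $N\to\infty$, because $\delta<2$. Thus $\Delta(v)\ge0$. A density solves (ADE), as shown in Section 2, and Lemma 2 then gives (P). □

## 6. Proofs of Lemmas

*Proof of Lemma 1.* For small $t>0$, put $R(x):=Dx-M(x,\bar u+tw)$. By (b), there is a ball $V$ about $\bar x$, independent of $t$, on which $\|R'(x)-L\|\le1/(2c)$. Define

$$x_0:=\bar x+t\xi,\qquad x_{j+1}:=x_j-SR(x_j).$$

Since $L\xi=M_uw$, the first residual $\rho:=\|R(x_0)\|_\infty$ is $o(t)$. So, for small $t$, $V$ contains the closed ball of radius $2c\rho$ about $x_0$. Whenever $x_j,x_{j+1}\in V$, the mean value inequality gives

$$\|R(x_{j+1})\|_\infty=\|R(x_{j+1})-R(x_j)-L(x_{j+1}-x_j)\|_\infty\le\tfrac12\|R(x_j)\|_\infty.$$

By induction, the iterates stay in that closed ball, with $\|R(x_j)\|_\infty\le2^{-j}\rho$ and $\|x_{j+1}-x_j\|\le2^{-j}c\rho$. Their limit $x^t$ satisfies $R(x^t)=0$ and $x^t=\bar x+t\xi+o(t)$. By (d),

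$$0\le F(x^t,\bar u+tw)-F(\bar x,\bar u)=t(F_x\xi+F_uw)+o(t).$$

Divide by $t$, and let $t\to0$. □

*Proof of Lemma 2.* For each $v\in\Gamma$, the set where $k(v(z),z)<k(\bar u(z),z)$ is null, since otherwise switching from $\bar u$ to $v$ on it would lower the integral. By continuity of $k(\cdot,z)$, it is now enough to find countably many $v\in\Gamma$ whose values are dense in almost every $\Gamma(z)$. Constants will do if $\Gamma(z)$ does not depend on $z$.

In general, for each closed cube $Q$ with rational vertices, take a continuous map $\pi$ of $[0,1]$ onto $Q$. Let $\tau(z)$ be the least $s$ with $\pi(s)\in\Gamma(z)$, or $\infty$ if there is none. For $0\le a\le1$ the set $\{\tau\le a\}$ is closed, because $g$ is continuous and $[0,a]$ is compact. So $\tau$ is measurable. The control equal to $\pi\circ\tau$ where $\tau$ is finite, and to $\bar u$ elsewhere, belongs to $\Gamma$. Its value at $z$ lies in $Q$ whenever $Q$ meets $\Gamma(z)$, so these controls suffice. □

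*Proof of Lemma 3.* This is a case of the closed range theorem, with the following direct proof. For a coordinate vector $e$, the set function $\nu(A):=\Lambda(\chi_Ae)$ is bounded, finitely additive, and zero on null sets. Let $A_j$ decrease to the empty set, and put $\xi_j:=S(\chi_{A_j}e)$.

The $\xi_j$ are bounded, so every subsequence has a further subsequence converging weak\* in $L^\infty$, say to $\xi$. Along it, $D\xi_j=\chi_{A_j}e+m_x\xi_j\to m_x\xi$ weak\*. Passing to the limit in (3) gives $\xi\in X$ and $L\xi=0$. Along the same subsequence, by (1),

$$\nu(A_j)=\int_E f_x\xi_j\,dz\to\int_E f_x\xi\,dz=\Lambda(L\xi)=0.$$

Hence $\nu(A_j)\to0$, and $\nu$ is countably additive. The Radon-Nikodym theorem, applied in each coordinate, gives $\lambda\in L^1$ representing $\Lambda$ on simple functions. These are dense in $L^\infty$. □

**Remark.** The following concerns only the scope of (b), and is not used above. Write $p=(x,u)$. If $M$ is Fréchet differentiable everywhere on $L^\infty\times L^\infty$, with derivative given by multiplication by $m_p$, then this derivative is continuous.

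Suppose it is discontinuous at $\bar p$. Then there are $\epsilon>0$, a coordinate vector $e$, and $p_j$ with $0<t_j:=\|p_j-\bar p\|_\infty\to0$, such that $|(m_p(p_j,z)-m_p(\bar p,z))e|\ge\epsilon$ on sets $A_j$ of positive measure. Shrink these sets so that $0<|A_{j+1}|\le|A_j|/3<\infty$, and remove all later sets from each. They are now disjoint, and still of positive measure. Let $p$ equal $p_j$ on $A_j$ and $\bar p$ elsewhere. On $A_j$, the quotient

$$t_j^{-1}[m(p_j+t_je,z)-m(p_j,z)]$$

equals $m_p(p_j,z)e+o(1)$ by differentiability at $p$, and equals $m_p(\bar p,z)e+o(1)$ by differentiability at $\bar p$. Both errors are uniform in $z$, which is a contradiction.
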